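# DIVERGING CANDECOMP/PARAFAC COMPONENTS IN NOISY $p\times q\times K$ ARRAYS WITH AN ORTHONORMAL SIGNAL: A POISSON LAW AND A CRITICAL NUMBER OF SLICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider large real $p\times q\times K$ arrays, with $K$ fixed, that consist of $R$ Candecomp/Parafac (CP) components plus independent Gaussian noise of standard deviation $s$. The components have unit weights, are orthonormal in the first two modes, and have uniformly random directions in the third. We determine when such an array has a best rank-$R$ approximation. If the spectral norm of the noise is small by a polylogarithmic factor (for $K=2$, also relative to $1/R$), then the probability of existence is $\exp(-C_KR^2s^{K-1})+o(1)$, with $C_K$ an explicit integral. At the threshold, CP components diverge only in pairs, and the number of pairs is asymptotically Poisson. For $p=q=R$, five slices are critical in this model. With at most four slices, diverging components occur with probability tending to one at suitable noise levels that vanish relative to the signal. With five or more slices, a best approximation exists with probability tending to one whenever the relative noise vanishes, and with six or more a small constant noise level is allowed. All statements concern global optima.

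**Key words.** low-rank tensor approximations, border rank, Candecomp, Parafac, diverging components, random arrays, Poisson approximation

**AMS subject classifications.** 15A22, 15A69, 60B20, 62H25

## 1. Introduction.

We ask how much noise can be added to a three-way array of rank $R$ before it ceases to have a best rank-$R$ approximation. In this section we recall the role of this question in three-way component analysis, discuss earlier results, and collect the tools that we need.

### 1.1. The CP model and diverging components.

Let $\mathcal S_R$ be the set of real $p\times q\times K$ arrays of the form

$$(A,B,C)=\sum_{r=1}^R a_r\circ b_r\circ c_r ,$$

and let $\overline{\mathcal S}_R$ be its closure. Fitting the CP model to an array $X$ means minimizing the Frobenius norm $\|X-Y\|$ over $Y\in\mathcal S_R$. A nearest point in $\overline{\mathcal S}_R$ always exists, and $X$ has a best rank-$R$ approximation if and only if some nearest point lies in $\mathcal S_R$. Otherwise, every minimizing sequence contains components whose norms grow without bound while their sum stays bounded; see Krijnen, Dijkstra, and Stegeman [8]. These are called diverging CP components. Over the real field they can occur on sets of positive volume (de Silva and Lim [5]), in contrast to the complex case (Qi, Michałek, and Lim [13]).

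### 1.2. Generic arrays and noisy arrays.

Stegeman [14] studied generic arrays with $K=2$ slices. For each $p$, $q$, and $R$, he proved or conjectured whether a best approximation exists almost everywhere, on a set of positive volume, or on a null set. He traced nonexistence to a collision of real eigenvalues of a matrix pencil. The conjectures are treated further in [15]. The case $R=2$ is analyzed by Stegeman and Friedland [16], and rank probabilities of Gaussian $p\times p\times2$ arrays are computed by Bergqvist and Forrester [3].

For data analysis, these results leave two questions. How likely is an eigenvalue collision when the data really consist of $R$ components plus noise? And how many slices are needed before the two-slice mechanism stops mattering?

The closest earlier work that we know of is by Evert and De Lathauwer [7]. They describe nonexistence in terms of joint generalized eigenvalues, and they guarantee existence in a Frobenius ball around the signal. In [7, Theorem 1.2] the radius is governed by the smallest eigenvalue gaps of two-slice subarrays. That result allows general component matrices and arbitrary noise. For $R\times R\times K$ arrays with fixed $K$ and components of unit norm, the radius is $O(1/R)$. Hence, for independent noise, it requires a standard deviation $s=O(R^{-2})$ per entry. The noise becomes comparable to the signal only at $s\asymp R^{-1/2}$.

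We answer both questions for Gaussian noise and for signals whose components have equal weights, are orthonormal in two modes, and are random in the third. The fitted model is unconstrained. The threshold is $s\asymp R^{-2/(K-1)}$, which lies below $R^{-1/2}$ precisely when $K\le4$. The main difficulty is that, for $K\geq4$, even the spectral norm of the noise is far larger than the typical distance between neighboring joint eigenvalues. Moreover, all of $\overline{\mathcal S}_R$ has to be taken into account, and not only a neighborhood of the signal.

### 1.3. Notation and Gaussian inequalities.

Throughout, $K\ge2$ is fixed, $d=K-1$, $n=\max(p,q)$, and $2\le R\le\min(p,q)$. Constants in $\lesssim$ and $O(\cdot)$, and the constants $c_0>0$, depend only on $K$.

An array is viewed as a matrix with entries $Y_{ij}\in\mathbb R^K$. Ordinary matrices multiply it slice by slice. We write $|F|$ for the spectral norm of a matrix. If the entries of $F$ lie in a fixed Euclidean space, then $|F|$ is the largest spectral norm of $(\langle F_{ij},v\rangle)$ over unit vectors $v$. The pseudoinverse of $A$ is $A^+$, and $I$ is a possibly rectangular matrix with ones on its diagonal and zeros elsewhere. For unit vectors, $\delta(c,c')=\|c\wedge c'\|$ is the sine of their angle. With $f(x)=xx^T/\|x\|^2$ we have $\|f(c)-f(c')\|=\sqrt2\,\delta(c,c')$, so $\delta$ is a metric on lines.

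Let $N$ and $N'$ be independent standard Gaussian vectors. We use the following facts.

* **(G1)** (Pisier [11].) For a Lipschitz map $F$ and a seminorm $\mathsf n$, we have $\mathbb E\,\mathsf n(F(N)-\mathbb EF(N))\le\frac\pi2\,\mathbb E\,\mathsf n(DF(N)N')$.
* **(G2)** If a centered Gaussian vector $F$ has covariance at most $I$, then $\mathbb E\,\mathsf n(F)\le\mathbb E\,\mathsf n(N)$. This follows from Jensen's inequality.
* **(G3)** (Bandeira and van Handel [2, Theorem 3.1].) For independent standard normal $g_{ij}$ and symmetric coefficients $b_{ij}$, $i,j\le R$,
$$\mathbb E|(b_{ij}g_{ij})|\lesssim\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+\max_{i,j}|b_{ij}|\sqrt{\log R}.$$

We also use Gaussian concentration, the Gaussian Poincaré inequality, and the Sudakov–Fernique inequality in their standard forms; see [4].

Section 2 contains our results. Section 3 gives a condition under which a stationary point is a global optimum. In section 4 we verify this condition for separated third-mode vectors. In section 5 we reduce the behavior of a close pair of components to a $2\times2\times K$ problem. The limit law is proved in section 6, and section 7 contains a discussion.

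## 2. Low-rank approximation of noisy $p\times q\times K$ arrays.

We consider

$$X=\sum_{r=1}^Ra_r\circ b_r\circ c_r+sN, \tag{2.1}$$

where the $a_r$ are orthonormal, the $b_r$ are orthonormal, the $c_r$ are unit vectors, $s>0$, and $N$ has independent standard normal entries. By orthogonal invariance we take $a_r=e_r$ and $b_r=e_r$. We call the $c_r$ the *loadings*. They are *random* if they are independent, uniform on the unit sphere, and independent of $N$.

Let $\sigma=s\sqrt n$. The spectral norm of the noise is of order $\sigma$. For $p=q=R$, so is the ratio of the Frobenius norms of noise and signal.

Let $\Omega$ be the set of $d\times3$ matrices $w$ for which the largest eigenvalue of $w^Tw$ is simple and has a unit eigenvector $v$ with $v_3^2>1/2$. For $g,g'\in\mathbb R^d$, let $V(g,g')$ be the volume of $\{x\in\mathbb R^d:[x\ g\ g']\in\Omega\}$. Put

$$C_K=\frac{2^{d/2}\,\mathbb E\,V(g,g')}{\operatorname{area}(S^{d})}, \tag{2.2}$$

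where $g,g'$ are independent standard Gaussian vectors and $S^d$ is the unit sphere of $\mathbb R^K$. The columns of any $w\in\Omega$ satisfy

$$\|w_1\|\le|w|\le\sqrt2\,\|w_3\|, \tag{2.3}$$

and $\Omega$ is open and nonempty. Hence $0<C_K<\infty$. For $K=2$ we have $V(g,g')=2\sqrt{(g'^2-g^2)_+}$, which gives $C_2=\sqrt2\,\Gamma(3/4)^2/\pi^2\approx0.215$.

**THEOREM 2.1.** *Let $X$ be given by (2.1) with random loadings. Let $n\to\infty$, and suppose that*

$$s\,(\sqrt n+R^{1/d})\,(\log n)^{20K}\to0\qquad\text{and}\qquad R^2s^{K-1}\to\lambda\in[0,\infty]. \tag{2.4}$$

(i) *The probability that $X$ has a best rank-$R$ approximation tends to $\exp(-C_K\lambda)$.*

(ii) *Let $\lambda<\infty$. There is a random integer $m$, converging in distribution to a Poisson variable with mean $C_K\lambda$, such that the following holds with probability tending to one. Every nearest point $Y\in\overline{\mathcal S}_R$ is a sum of $R-2m$ arrays of rank 1 and $m$ arrays of rank 3 and border rank 2. Every CP sequence converging to $Y$ has, up to ordering, exactly $m$ diverging pairs of components, and its other components are bounded.*

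For $K\ge3$, the first condition in (2.4) says only that $\sigma(\log n)^{20K}\to0$. The next result needs no logarithmic factor and applies to fixed loadings. Write $\delta_{ij}=\delta(c_i,c_j)$ and $\delta_{\min}=\min_{i\ne j}\delta_{ij}$, and let

$$\gamma=\mathbb E\,\big|(1_{i\ne j}\,g_{ij}/\delta_{ij})\big|,\qquad \eta=s(\sqrt n+\gamma). \tag{2.5}$$

Note that $1/\delta_{\min}\lesssim\gamma$.

**THEOREM 2.2.** *There is an $\eta_0>0$, depending only on $K$, with the following property. Let $X$ be given by (2.1) with fixed loadings, $\delta_{\min}>0$, and $\eta\le\eta_0$. Then $X$ has a unique best rank-$R$ approximation with probability at least $1-\exp(-c_0\delta_{\min}^2/s^2)$.*

**COROLLARY 2.3.** *Let $X$ be given by (2.1) and let $n\to\infty$. A unique best rank-$R$ approximation exists with probability tending to one in each of the following cases.*

(i) *$K=5$, the loadings are random, and $\sigma\to0$.*

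(ii) *$K\ge6$, the loadings are random, and $\sigma\le\sigma_0$ for a small constant $\sigma_0=\sigma_0(K)>0$.*

(iii) *$K\ge4$, the loadings are fixed with $\delta_{\min}\ge aR^{-1/d}$ for a constant $a>0$, and $\sigma\le\sigma_0(K,a)$.*

Table 2.1 summarizes the square case. By (iii), the failure for four slices is caused by chance near-coincidences among random loadings.

**TABLE 2.1.** *Limiting probability that a best rank-$n$ approximation exists, for $p=q=R=n$ and random loadings. The first three rows assume (2.4).*

| $K$ | Relative noise $\sigma$ | Limiting probability |
|---|---|---|
| 2 | $n^{3/2}\sigma\to\lambda$ | $\exp(-C_2\lambda)$ |
| 3 | $n\sigma^2\to\lambda$ | $\exp(-C_3\lambda)$ |
| 4 | $n^{1/2}\sigma^3\to\lambda$ | $\exp(-C_4\lambda)$ |
| 5 | $\sigma\to0$ | 1 |
| $\ge6$ | $\sigma\le\sigma_0$ | 1 |

## 3. A sufficient condition for global optimality.

From now on $A$, $B$, and $\hat C$ denote fitted component matrices. Let $Y=(A,B,\hat C)$, where $A$ and $B$ have full column rank and the $\hat c_r$ are unit vectors with $\hat\delta_{ij}=\delta(\hat c_i,\hat c_j)>0$ for $i\ne j$. Let $P=AA^+$ and $Q=BB^+$.

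We call an array $E$ *normal at $Y$* if it is orthogonal to all first order changes of $(A,B,\hat C)$. In terms of the unfoldings in modes 1 and 2, and of $\tilde E=A^TEB$, this means

$$E_{(1)}Y_{(1)}^T=0,\qquad E_{(2)}Y_{(2)}^T=0,\qquad \tilde E_{rr}=0\quad(r\le R).$$

It follows that $\tilde E_{ij}$ is orthogonal to $\hat c_i$ and $\hat c_j$.

We use the Koszul flattening, which goes back to Strassen [17]; see Landsberg and Ottaviani [10]. It is the block matrix $\mathcal K(Y)$ whose $(i,j)$ block is the map $v\mapsto Y_{ij}\wedge v$ from $\mathbb R^K$ to $\bigwedge^2\mathbb R^K$. A rank-1 array gives a matrix of rank $d$. Hence $\mathcal K$ has rank at most $dR$ on $\overline{\mathcal S}_R$.

For $i\ne j$, let $t_{ij}$ be the projection of $\hat c_j$ on $\hat c_i^\perp$, so that $\|t_{ij}\|=\hat\delta_{ij}$. Define

$$\omega_{ij}=\hat\delta_{ij}^{-2}\,\tilde E_{ij}\wedge t_{ij},\qquad\omega_{ii}=0,\qquad\tilde Z_{ij}=\omega_{ij}\otimes\hat c_j,\qquad Z=A^{+T}\tilde ZB^+ . \tag{3.1}$$

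Then $Z$ is a block matrix of the same size as $\mathcal K(Y)$. Define two linear maps on such blocks by

$$\langle\operatorname{ct}(\omega\otimes v),x\rangle=\langle\omega,x\wedge v\rangle,\qquad \operatorname{alt}(\omega\otimes v)=\omega\wedge v .$$

We have $\omega_{ij}\in\bigwedge^2\hat c_i^\perp$, $\operatorname{ct}\tilde Z_{ij}=\tilde E_{ij}$, $\|\tilde E_{ij}\|=\hat\delta_{ij}\|\tilde Z_{ij}\|$, and $\hat c_i\wedge\omega_{ij}\wedge\hat c_j=0$. Since $\mathcal K(Y)=A\operatorname{diag}(\hat c_r\wedge\cdot)B^T$, we obtain

$$\mathcal K(Y)^TZ=0,\qquad Z\mathcal K(Y)^T=0,\qquad \operatorname{ct}Z=PEQ,\qquad\sum_lY_{li}\wedge\operatorname{alt}Z_{lj}=0 . \tag{3.2}$$

**LEMMA 3.1.** *Let $E$ be normal at $Y$. There is a $\nu\lesssim(|E|+|Z|)\,|A^+|\,|B^+|$ such that*

$$|\langle E,Y^*-Y\rangle|\le\tfrac12\nu\,\|Y^*-Y\|^2\qquad\text{for all }Y^*\in\overline{\mathcal S}_R. \tag{3.3}$$

*If $\nu\le1/2$, then for every array $D$, each point $Y^*\in\overline{\mathcal S}_R$ nearest to $Y+E+D$ satisfies*

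$$\|Y^*-Y\|\le4\|D\|. \tag{3.4}$$

*In particular, $Y$ is then the unique point of $\overline{\mathcal S}_R$ nearest to $Y+E$.*

*Proof.* Let $F$ be a matrix with smallest nonzero singular value $\mu$, and let $H\neq0$ satisfy $F^TH=0$ and $HF^T=0$. By Eckart and Young [6], $F$ is a best approximation of its rank to $F\pm\mu H/|H|$. Thus

$$|\langle H,F^*-F\rangle|\le\frac{|H|}{2\mu}\|F^*-F\|^2\qquad\text{if }\operatorname{rank}F^*\le\operatorname{rank}F .$$

Write $E=(I-P)E+PE(I-Q)+PEQ$. Apply the inequality to the first term with $F=Y_{(1)}$, and to the second with $F=Y_{(2)}$. For the third term, take $F=\mathcal K(Y)$ and $H=Z$, and note that $\langle Z,\mathcal K(\cdot)\rangle=\langle PEQ,\cdot\rangle$ by (3.2). In all three cases $\mu\ge(|A^+||B^+|)^{-1}$. This proves (3.3).

For a nearest point, $\Delta=Y^*-Y$ satisfies $\|\Delta\|^2\le2\langle D+E,\Delta\rangle\le2\|D\|\|\Delta\|+\nu\|\Delta\|^2$. This gives (3.4). ∎

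## 4. Existence for separated loadings.

We show that, with high probability, $X$ has a stationary point to which Lemma 3.1 applies. Derivative bounds control its fluctuations, and the symmetries of (2.1) control its mean.

### 4.1. Admissible arrays.

We call $X$ *admissible* if $X=Y+E$ as in section 3, with $A_{rr}=1$ for all $r$, and

$$\Theta=(A-I,\ B-I,\ E,\ Z)\qquad\text{satisfies}\qquad|\Theta|<\kappa .$$

Here $|\Theta|$ is the largest of the four norms, and $\kappa$ is a small constant, chosen so that in particular $\nu\le1/2$. An admissible array has a unique best rank-$R$ approximation $Y$. By Kruskal's uniqueness theorem [9] and our normalization, $X$ also determines $A$, $B$, and $\hat C$.

Along a curve of parameters, put $\Xi=A^+\dot A$ and $\Upsilon=B^+\dot B$. Then

$$\dot A=A\Xi+\dot PA,\qquad\dot B=B\Upsilon+\dot QB,\qquad(A^+\dot YB^{+T})_{ij}=\Xi_{ij}\hat c_j+\Upsilon_{ji}\hat c_i+1_{i=j}\,\dot{\hat c}_i . \tag{4.1}$$

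Since $P$ and $Q$ project on the column spaces of well-conditioned unfoldings of $Y$, we have $\|\dot P\|+\|\dot Q\|\lesssim\|\dot Y\|$. If $\Xi^\circ$ is the off-diagonal part of $\Xi$, the normalization gives

$$\Xi_{ii}=-(A\Xi^\circ+\dot PA)_{ii}. \tag{4.2}$$

Hence $\dot Y=0$ forces all parameter derivatives to vanish. The tuples $(A,B,\hat C,E)$ therefore form a manifold of dimension $pqK$. By (3.4), its map to $X$ has an injective differential. Thus the admissible arrays form an open set, on which the parameters are smooth functions of $X$.

We also need a bound at finite distance. Let $Y^*=(A^*,B^*,C^*)$, with $A^*$ and $B^*$ within $\kappa$ of $I$ and $c_i^*\ne0$. Let $x$ be row $i$ of $(A^*)^+$ and $y$ row $i$ of $B^+$. Then

$$x(Y-Y^*)y^T=(xAe_i)\,\hat c_i-(yB^*e_i)\,c^*_i,$$

and both scalar factors are close to 1. Therefore

$$\|f(\hat c_i)-f(c_i^*)\|\lesssim\|Y-Y^*\|. \tag{4.3}$$

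Now fix the true loadings. For admissible $X$ put

$$\xi_r=f(\hat c_r)-f(c_r),\qquad\tau=\max_{i\ne j}\frac{\|\xi_i-\xi_j\|}{\delta_{ij}},\qquad\Phi=\min\{1,\max(|\Theta|/\kappa,\,2\tau)\}.$$

For all other $X$ put $\Phi=1$. On $\{\Phi<1\}$ we have $\delta_{ij}/2\le\hat\delta_{ij}\le2\delta_{ij}$.

Let $\mathcal P$ be a partition of $\{1,\dots,R\}$ into blocks. The operation $\operatorname{off}$ sets to zero all entries $(i,j)$ for which $i$ and $j$ lie in the same block. Let $\gamma_{\mathcal P}$ be defined as $\gamma$ in (2.5), with $\operatorname{off}$ applied to the matrix.

**LEMMA 4.1.** *The function $\Phi$ is Lipschitz with constant $O(1/\delta_{\min})$. At a point with $\Phi<1$, the derivative of $\Theta$ in a standard Gaussian direction $\dot X$ satisfies*

$$\mathbb E|\dot\Theta|\lesssim\sqrt n+\gamma,\qquad\mathbb E|\operatorname{off}\dot\Theta|\lesssim\sqrt n+\gamma_{\mathcal P}+(\sqrt n+\gamma)\,|\operatorname{off}\Theta| . \tag{4.4}$$

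*Proof.* Call a matrix *tame* if it is linear in $\dot X$ and has Frobenius norm $O(\|\dot X\|)$. Call it *weighted* if it has zero diagonal and entries $F_{ij}/\delta_{ij}$, with $F$ tame. By (3.4), the matrices $\dot Y,\dot E,\dot P,\dot Q$ are tame. By (4.1), the off-diagonal parts of $\Xi$ and $\Upsilon$ are weighted, while $\operatorname{diag}(\dot{\hat c}_i)$ and $\operatorname{diag}(\Xi_{ii}+\Upsilon_{ii})$ are tame. The diagonal of $\Xi$ is given by (4.2).

Since $Z=PZQ$, we have

$$\dot Z=\dot PZ+Z\dot Q+A^{+T}zB^+,\qquad z=A^T\dot ZB .$$

Differentiate the four identities (3.2). All terms not containing $\dot Z$ are tame. The first two identities give $z_{ij}=\omega'_{ij}\otimes\hat c_j+F_{ij}$, with $\omega'_{ij}\in\bigwedge^2\hat c_i^\perp$ and $F$ tame. The last two then show that the matrices with entries $\operatorname{ct}(\omega'_{ij}\otimes t_{ij})$ and $\omega'_{ij}\wedge t_{ij}$ are tame. Now

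$$\|\operatorname{ct}(\omega\otimes t)\|^2+\|\omega\wedge t\|^2=\|\omega\|^2\|t\|^2 .$$

Hence the off-diagonal part of $z$ is weighted. Differentiating $(A^TZB)_{ii}=0$ gives $\|z_{ii}\|\lesssim|\dot A|+|\dot B|$.

Thus each part of $\dot\Theta$ is a sum of a bounded number of tame matrices and of products $SFT$, with $S,T\in\{I,A,B,A^{+T},B^+\}$. Here $F$ is weighted, or it is diagonal with norm bounded by a sum of norms of tame and weighted matrices. By (G2), a tame matrix has expected norm $O(\sqrt n)$. A weighted matrix has $\mathbb E|F|\lesssim\gamma$ and $\mathbb E|\operatorname{off}F|\lesssim\gamma_{\mathcal P}$. Also,

$$|\operatorname{off}(SFT)|\lesssim|\operatorname{off}F|+|\operatorname{off}\Theta|\,|F| .$$

This proves (4.4).

The same description shows that $|\Theta|$ and $\tau$ are locally Lipschitz on $\{\Phi<1\}$, with constant $O(1/\delta_{\min})$. The sets $\{\Phi\le t\}$ with $t<1$ are compact, so $\Phi$ is continuous. Hence it is Lipschitz on the whole space. ∎

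### 4.2. Admissibility with high probability.

Let $\chi$ be the piecewise linear function of $\Phi$ that equals 1 for $\Phi\le1/2$ and 0 for $\Phi\ge3/4$. Products with $\chi$ are extended by zero to all arrays.

**PROPOSITION 4.2.** *Under the assumptions of Theorem 2.2, with $\eta_0$ small enough, we have*

$$\mathbb E\Phi\lesssim\sqrt\eta,\qquad \mathbb P(\Phi>1/2)\le e^{-c_0\delta_{\min}^2/s^2},$$

*and, for every partition $\mathcal P$,*

$$\mathbb E\,\chi|\operatorname{off}\Theta|\lesssim s(\sqrt n+\gamma_{\mathcal P})+e^{-c_0\delta_{\min}^2/s^2}. \tag{4.5}$$

*Proof. Step 1: the size of $\Theta$.* By (G1) and Lemma 4.1,

$$\mathbb E|\chi\Theta-\mathbb E\chi\Theta|\lesssim\eta+s/\delta_{\min}\lesssim\eta .$$

The law of $X$ is unchanged if we reverse the signs of row $r$ and column $r$ together, for $r\le R$. The same holds for a single row or column with index above $R$. These operations preserve $\Phi$ and act on $\Theta$ by the corresponding sign changes. Hence $\mathbb E\chi\Theta$ vanishes outside the entries $(r,r)$ with $r\le R$.

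From $\tilde E_{rr}=0$ and $\tilde Z_{rr}=0$ we get $E_{rr},Z_{rr}=O(|\Theta|^2)$. Then $X_{rr}=B_{rr}\hat c_r+O(|\Theta|^2)$, and so

$$|B_{rr}-1|+\|\hat c_r-c_r\|\lesssim|\Theta|^2+s|N| . \tag{4.6}$$

It follows that $|\mathbb E\chi\Theta|\lesssim\kappa\,\mathbb E\chi|\Theta|+\eta$. Since $\kappa$ is small,

$$\mathbb E\chi|\Theta|\lesssim\eta . \tag{4.7}$$

*Step 2: the size of $\tau$.* In this step we assume that $\mathbb P(\Phi>1/2)\le0.02$. By (3.4) and (4.3), each $\xi_r$ is $O(1)$-Lipschitz on the admissible set. Extend its entries to $O(1)$-Lipschitz functions on all arrays, and put $\mu_r=\mathbb E\xi_r$. By (G1) and the Sudakov–Fernique inequality,

$$\mathbb E\max_{i\ne j}\frac{\|(\xi_i-\mu_i)-(\xi_j-\mu_j)\|}{\delta_{ij}}\lesssim s\,\mathbb E\max_{i\neq j}\frac{|g_{ij}|}{\delta_{ij}}\le\eta . \tag{4.8}$$

Our bounds allow the biases $\mu_r$ to be much larger than $\delta_{\min}$. We show that nearby loadings nevertheless have nearly the same bias:

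$$\|\mu_i-\mu_j\|\lesssim\sqrt\eta\,\delta_{ij}. \tag{4.9}$$

Changing the sign of $c_j$ and of column $j$ of $X$ if necessary, assume that $\langle c_i,c_j\rangle\ge0$. Put $v=c_j-c_i$ and $D=(e_ie_i^T-e_je_j^T)\otimes v$. Let $X^\dagger$ be obtained from $X+D$ by interchanging rows $i,j$ and columns $i,j$. Then $X^\dagger$ has the same law as $X$. By (4.7) and the Poincaré inequality, there is an outcome for which $X$ and $X^\dagger$ are admissible and

$$|\Theta(X)|+s|N|\lesssim\eta,\qquad\|\xi_i(X)-\mu_i\|+\|\xi_j(X^\dagger)-\mu_j\|\lesssim s .$$

Let $Y=(A,B,\hat C)$ and $Y+\Delta$ be the best approximations of $X$ and $X+D$. Let $Y+\Delta^*$ be obtained from $Y$ by replacing $\hat c_i,\hat c_j$ with $\hat c_i+v,\hat c_j-v$. Then $\|\Delta^*-D\|\lesssim\eta\|D\|$. Optimality, (3.3), and (3.4) give

$$\|D-\Delta\|^2\le\|D-\Delta^*\|^2+2\langle E,\Delta-\Delta^*\rangle\lesssim\eta\,\delta_{ij}^2 .$$

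The $i$th fitted loading of $X+D$ is the $j$th fitted loading of $X^\dagger$. So, by (4.3),

$$\xi_j(X^\dagger)-\xi_i(X)=f(\hat c_i+v)-f(\hat c_i)-f(c_i+v)+f(c_i)+O(\sqrt\eta\,\delta_{ij}).$$

The four explicit terms sum to $O(\|\hat c_i-c_i\|\,\|v\|)$, which is $O(\eta\delta_{ij})$ by (4.6). Since $s\lesssim\eta\delta_{ij}$, this proves (4.9). Together with (4.8), we obtain $\mathbb E\chi\tau\lesssim\sqrt\eta$.

*Step 3: continuation in the noise level.* Let $\varphi(t)$ be the value of $\mathbb E\Phi$ at noise level $t\in[0,s]$. This function is continuous, and $\varphi(0)=0$. Suppose that $\varphi(t)\le0.01$. Then the assumption of Step 2 holds at level $t$, and Gaussian concentration gives

$$\mathbb P(\Phi>1/2)\le e^{-c_0\delta_{\min}^2/s^2}\lesssim\eta^2 .$$

Steps 1 and 2 now yield $\varphi(t)\lesssim\sqrt\eta$, so $\varphi(t)\le0.005$ if $\eta_0$ is small. Thus $\varphi$ never reaches $0.01$. This proves the first two assertions.

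Finally, $\operatorname{off}\mathbb E\chi\Theta=0$. By (G1) and (4.4),

$$\mathbb E\chi|\operatorname{off}\Theta|\lesssim s(\sqrt n+\gamma_{\mathcal P})+\eta\,\mathbb E\chi|\operatorname{off}\Theta|+\eta\,\mathbb P(\Phi>1/2).$$

This gives (4.5). ∎

Theorem 2.2 follows, because arrays with $\Phi<1$ are admissible.

*Proof of Corollary 2.3.* For (i) and (ii), call a pair near if $\delta_{ij}<n^{-1/2}\log n$. We have $\mathbb P(\delta_{ij}<t)\lesssim t^d$ and $\mathbb E\delta_{ij}^{-2}\lesssim1$. By Chernoff's bound, with probability tending to one all row sums $\sum_j\delta_{ij}^{-2}$ over pairs that are not near are $O(n)$. By (G3), these pairs contribute $O(\sqrt n)$ to $\gamma$. For $d\ge5$ the expected number of near pairs tends to zero, and (ii) follows.

For $d=4$, the near pairs are disjoint with probability tending to one. Their contribution to $\gamma$ is then at most

$$\mathbb E_g\max_{i\neq j}|g_{ij}|/\delta_{ij}\lesssim\Big(\sum_{i\ne j}\delta_{ij}^{-6}\Big)^{1/6}.$$

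For $t>0$ we have $\mathbb P(\delta_{\min}<t/\sqrt n)\lesssim t^4$. The sum restricted to $\delta_{ij}\ge t/\sqrt n$ has expectation $O(n^3/t^2)$. Hence $\gamma/\sqrt n$ is bounded in probability, and $\eta\to0$ in probability. This proves (i).

In case (iii), a ball of radius $t\ge\delta_{\min}$ contains $O((t/\delta_{\min})^d)$ loadings. As $d\ge3$, the row sums are $O(\delta_{\min}^{-d})$. Hence (G3) bounds $\gamma/\sqrt R$ by a constant depending on $a$ and $K$. Moreover $\delta_{\min}/s\to\infty$. ∎

## 5. Reduction to $2\times2\times K$ arrays.

Loadings at a distance of order $s$ are not covered by section 4. We shall move them apart, apply Proposition 4.2, and move them back. This section describes the effect of the last operation.

### 5.1. Splitting off one or two components.

Let $X'=Y'+E$ be admissible, with parameters $A,B,\hat C,\Theta$. Let $\alpha=\{i\}$ or $\alpha=\{i,j\}$ be a block of a partition $\mathcal P$, and put

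$$\varepsilon=|\operatorname{off}\Theta|,\qquad c=\hat c_i,\qquad h=\hat\delta_{ij}\quad(h=0\text{ if }\alpha=\{i\}).$$

For an array $F$, let $F^\parallel$ be the matrix $(\langle F_{kl},c\rangle)$, and let $F^\perp$ be the entrywise projection on $c^\perp$. Let $I_\alpha$ have the columns $e_k$, $k\in\alpha$.

Let $\rho\in(0,1]$ satisfy $\delta(\hat c_k,c)\ge\rho$ for all $k\le R$ outside $\alpha$. Let $\Lambda$ be diagonal, with entries $\rho$ on $\alpha$, $\delta(\hat c_k,c)$ for the other $k\le R$, and 1 for $k>R$. Complete $A$ and $B$ to square matrices $\hat A$ and $\hat B$ by the columns $e_k$, $k>R$. We measure the size of an array near $\alpha$ by

$$\ell_\alpha(F)=\rho\sum_{S\in\{I,\hat A^T,\hat A^{-1}\}}\|\Lambda^{-1}SF\|+\rho\sum_{T\in\{I,\hat B,\hat B^{-T}\}}\|FT\Lambda^{-1}\| .$$

Note that $\rho\|F\|\le\ell_\alpha(F)\lesssim\|F\|$.

The sum of the components $\alpha$ of $Y'$ is $U'G'V'^T$, where

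$$U'=AI_\alpha A_{\alpha\alpha}^{-1},\qquad V'=BI_\alpha B_{\alpha\alpha}^{-1},\qquad G'=A_{\alpha\alpha}\operatorname{diag}(\hat c_k)_{k\in\alpha}B_{\alpha\alpha}^T .$$

We regard $W'=G'+U'^TEV'$ as the data fitted by these components. For a pair, the relation $\|\tilde E_{ij}\|=h\|\tilde Z_{ij}\|$ gives

$$W'-G'=O(h|\Theta|),\qquad W'^\perp=e_je_j^T\otimes\hat c_j^\perp+O(h|\Theta|),\qquad W'=X'_{\alpha\alpha}+O(\varepsilon), \tag{5.1}$$

where $\hat c_j^\perp$ now denotes the projection of $\hat c_j$ on $c^\perp$. For the last estimate, note that $U',V'=I_\alpha+O(\varepsilon)$, and that the other components contribute $O(\varepsilon^2)$ to $Y'_{\alpha\alpha}$.

**LEMMA 5.1.** *Let $X=X'+D$, $Y=Y'+\Delta\in\overline{\mathcal S}_R$, and $\ell=\ell_\alpha(D)+\ell_\alpha(\Delta)$. If $(h+\ell)/\rho$ is less than a small constant, then*

$$Y=UGV^T+Y_0,\qquad G\in\overline{\mathcal S}_{|\alpha|},\qquad Y_0\in\overline{\mathcal S}_{R-|\alpha|},$$

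*where $G$ has size $|\alpha|\times|\alpha|\times K$, $I_\alpha^TU=I_\alpha^TV=I$, and*

$$|U-I_\alpha|+|V-I_\alpha|+\|G-G'\|\lesssim\varepsilon+\ell/\rho . \tag{5.2}$$

*The array $W=G+U^T(X-Y)V$ satisfies*

$$\|(W-W'-D_{\alpha\alpha})^\perp\|\lesssim\Big(\varepsilon+\frac{h+\ell}\rho\Big)\ell . \tag{5.3}$$

*The factors $U,G,V$ depend continuously on $Y$. If $Y\in\mathcal S_R$, then in every decomposition of $Y$ into $R$ components exactly $|\alpha|$ have their loading within $\rho/2$ of $c$, and their sum is $UGV^T$.*

*Proof.* Replace the columns $\alpha$ of $\hat A$ and $\hat B$ by $U'$ and $V'$. This changes $\ell$ by a bounded factor. Write $\bar F=\hat A^{-1}F\hat B^{-T}$. Then $\bar Y'$ is block diagonal, with blocks $G'$, the $\hat c_k$ for $k\notin\alpha$, and zero. We assume that $Y\in\mathcal S_R$. All objects below are obtained continuously from a contour integral, so the general case follows by taking limits.

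*Step 1: the splitting.* We use Clifford matrices to treat all slices at once, as is done for joint spectra by Pryde [12]. Choose real symmetric matrices $\Gamma(v)$, linear in $v\in\mathbb R^K$, with $\Gamma(v)^2=\|v\|^2I$. For an array $F$, let $\Gamma(F)$ be the block matrix $(\Gamma(F_{kl}))_{k,l\le R}$. Since $\|\Delta\|\lesssim\ell/\rho$ is small, $\Gamma(\bar Y)$ is invertible.

Write $\bar Y=\sum_r x_r\circ y_r\circ z_r$ with unit vectors $z_r$. Let $T$ consist of the first $R$ rows of $[y_1\cdots y_R]$. Then $T$ is invertible and

$$\Gamma(\bar Y)^{-1}\Gamma(\bar Y^\perp)=T^{-T}\operatorname{diag}\big(\Gamma(z_r)\Gamma(z_r^\perp)\big)T^T .$$

The $r$th diagonal block is $\delta(z_r,c)$ times an orthogonal matrix.

On the circle $|\zeta|=\rho/2$, the matrix $\zeta\Gamma(\bar Y')-\Gamma(\bar Y'^\perp)$ is block diagonal, and its inverse is $\Lambda^{-1}$ times a bounded matrix. Passing from $\bar Y'$ to $\bar Y$ is therefore a relative perturbation of size $O(\ell/\rho)$. The spectral projector

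$$\frac1{2\pi\mathrm i}\oint\big(\zeta\Gamma(\bar Y)-\Gamma(\bar Y^\perp)\big)^{-1}\Gamma(\bar Y)\,d\zeta$$

changes by $O(\ell/\rho)$. It equals $(T^{-T}1_{\mathcal I}T^T)\otimes I$, where $1_{\mathcal I}$ is the coordinate projector on $\mathcal I=\{r:\delta(z_r,c)<\rho/2\}$. For $\bar Y'$ it equals $(I_\alpha I_\alpha^T)\otimes I$. Hence $|\mathcal I|=|\alpha|$. Moreover, there is a matrix $b=O(\ell/\rho)$, vanishing in the rows $\alpha$ and in the rows above $R$, such that $y_r^T(I_\alpha+b)=0$ for all $r\notin\mathcal I$.

*Step 2: weighted estimates.* Put

$$G_1=I_\alpha^T\bar Y(I_\alpha+b)=G'+\bar\Delta_{\alpha\alpha}+O(\ell^2/\rho).$$

Then $G_1^\parallel$ has a bounded inverse, and $G_1^\perp=O(h+\ell)$. So the span of the $x_r$, $r\in\mathcal I$, has a basis $I_\alpha+u$, with $u$ zero in the rows $\alpha$, and

$$\bar Y(I_\alpha+b)=(I_\alpha+u)G_1 .$$

Row $k\notin\alpha$ of this identity reads

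$$b_k\otimes\hat c_k+(\bar\Delta(I_\alpha+b))_k=u_kG_1,$$

with $\hat c_k=0$ for $k>R$. Let $\beta=\|\bar\Delta(I_\alpha+b)\|$. Taking the parts along $c$ and orthogonal to $c$, we find

$$\|\Lambda u\|\lesssim\|\Lambda b\|+\beta,\qquad\|\Lambda b\|\lesssim\beta+\frac{h+\ell}\rho\|\Lambda u\|,\qquad\beta\lesssim\ell+\frac\ell\rho\|\Lambda b\| .$$

Hence $\|\Lambda u\|\lesssim\ell$. By transposition, the span of the $y_r$, $r\in\mathcal I$, has a basis $I_\alpha+v$ of the same form, with $\|\Lambda v\|\lesssim\ell$. The components in $\mathcal I$ sum to

$$(I_\alpha+u)\,G_1(I+v^Tb)^{-1}(I_\alpha+v)^T .$$

Let $U$ and $V$ be $\hat A(I_\alpha+u)$ and $\hat B(I_\alpha+v)$, normalized so that their rows $\alpha$ form the identity. The normalizing factors are $I+O(\ell/\rho)$. This defines $G$, proves (5.2), and gives

$$G^\perp=(G'+\bar\Delta_{\alpha\alpha})^\perp+O((h+\ell)\ell/\rho). \tag{5.4}$$

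*Step 3: the residual.* Let $\hat E=\hat A^TE\hat B$. The rows of $\Lambda^{-1}\hat EI_\alpha$ outside $\alpha$ have total norm $O(\varepsilon)$. For the rows up to $R$, this follows from $\|\tilde E_{kl}\|=\hat\delta_{kl}\|\tilde Z_{kl}\|$ and $|\operatorname{off}\tilde Z|\lesssim\varepsilon$. For the others it follows from $|\operatorname{off}E|\le\varepsilon$. Hence $u^T\hat EI_\alpha=O(\varepsilon\ell)$, and likewise $I_\alpha^T\hat Ev=O(\varepsilon\ell)$.

Choose signs $\epsilon_k$ with $\|\epsilon_k\hat c_k-c\|\lesssim\Lambda_{kk}$. Since $\operatorname{ct}(\omega_{kl}\otimes\hat c_k)=0$, we have

$$\epsilon_l\tilde E_{kl}=\operatorname{ct}\big(\omega_{kl}\otimes(\epsilon_l\hat c_l-c)\big)-\operatorname{ct}\big(\omega_{kl}\otimes(\epsilon_k\hat c_k-c)\big).$$

The matrix $(\omega_{kl})$ has bounded spectral norm. Also $\hat E$ is bounded, and $\Lambda_{kk}=1$ for $k>R$. Therefore

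$$\|u^T\hat Ev\|\lesssim\|u\|\,\|\Lambda v\|+\|\Lambda u\|\,\|v\|\lesssim\ell^2/\rho .$$

In $(I_\alpha+u)^T\hat A^T(D-\Delta)\hat B(I_\alpha+v)$, the terms containing $u$ or $v$ are $O(\ell^2/\rho)$, by the definition of $\ell$. Since $X-Y=E+D-\Delta$ and $U'^TEV'=O(h)$, we obtain

$$U^T(X-Y)V=U'^TEV'+U'^T(D-\Delta)V'+O\big(\varepsilon\ell+(h+\ell)\ell/\rho\big). \tag{5.5}$$

Finally, $U'$, $V'$, $\hat A^{-T}I_\alpha$, and $\hat B^{-T}I_\alpha$ all equal $I_\alpha+O(\varepsilon)$. So

$$\bar\Delta_{\alpha\alpha}=\Delta_{\alpha\alpha}+O(\varepsilon\ell),\qquad U'^T(D-\Delta)V'=(D-\Delta)_{\alpha\alpha}+O(\varepsilon\ell).$$

Adding (5.4) and (5.5) gives (5.3). ∎

### 5.2. The problem for one pair.

Let $\alpha$ be a pair, and suppose that $Y$ in Lemma 5.1 is nearest to $X$. Replacing $G$ by another $2\times2\times K$ array $G^*\in\overline{\mathcal S}_2$ cannot improve the fit. Thus

$$\|U(G^*-G)V^T\|^2\ge2\langle W-G,G^*-G\rangle\qquad\text{for all }G^*\in\overline{\mathcal S}_2 . \tag{5.6}$$

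Consider the orthonormal basis

$$S_1=\tfrac1{\sqrt2}\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad S_2=\tfrac1{\sqrt2}\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad S_3=\tfrac1{\sqrt2}\begin{bmatrix}0&1\\-1&0\end{bmatrix}$$

of the traceless matrices. Identify $c^\perp$ with $\mathbb R^d$, and let $w$ be the $d\times3$ matrix of coefficients of $W^\perp$ along $S_1,S_2,S_3$.

Let $\mathcal B$ be the set of $d\times3$ matrices $w$ of unit norm for which the largest eigenvalue of $w^Tw$ is multiple, or has a unit eigenvector with $v_3^2=1/2$. This is a closed null set in the unit sphere, and it contains the boundary of $\Omega$ in that sphere. Put

$$\theta=|G^\parallel-I|+|U^TU-I|+|V^TV-I| .$$

**LEMMA 5.2.** *For every $t>0$ there is a $\theta_0>0$ with the following property. Suppose that $G\in\overline{\mathcal S}_2$ satisfies (5.6), that $w\ne0$, that $w/\|w\|$ has distance at least $t$ from $\mathcal B$, and that $\theta\|W^\perp\|\le\theta_0\|w\|$. If $w\in\Omega$, then $G$ has rank 3. If $w\notin\Omega$, then $G$ has rank 2, and some slice of $(G^\parallel)^{-1}G$ has distinct eigenvalues.*

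*Proof.* The slices of $(G^\parallel)^{-1}G$ commute and have real eigenvalues, since this holds for rank 2 and is preserved in the limit. Commuting traceless $2\times2$ matrices are proportional. Hence

$$(G^\parallel)^{-1}G^\perp=I\otimes z+\sum_{k=1}^3S_k\otimes H_k,\qquad H=[H_1\ H_2\ H_3]\in\mathcal C,$$

where $\mathcal C=\{xv^T:v_3^2\le v_1^2+v_2^2\}$. Conversely, each $H\in\mathcal C$ gives an element of $\overline{\mathcal S}_2$. For $H\ne0$, strict inequality in the definition of $\mathcal C$ means distinct eigenvalues and rank 2. Equality means a Jordan block and rank 3.

Suppose that the lemma fails. Take a sequence of counterexamples with $\theta\|W^\perp\|/\|w\|\to0$. Rescale the parts orthogonal to $c$ so that $\|w\|=1$, and assume that $w\to w_\infty\notin\mathcal B$. The choice $G^*=G^\parallel\otimes c$ in (5.6) gives $\|G^\perp\|\lesssim\|W^\perp\|$. Varying only $H$ in (5.6), we then see that $H$ minimizes over $\mathcal C$ a function

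$$H^*\mapsto\mathcal Q(H^*-H)-2\langle w-H+o(1),\,H^*-H\rangle,$$

where the quadratic form $\mathcal Q$ tends to $\|\cdot\|^2$. Comparison with $H^*=0$ shows that $H$ is bounded, so we may assume that $H\to H_\infty$. Up to a constant, the function converges with its derivatives to $\|H^*-w_\infty\|^2$. Thus $H_\infty$ is a point of $\mathcal C$ nearest to $w_\infty$. It is nonzero, since $\mathcal C$ is a symmetric cone that spans the space.

If $w_\infty\notin\Omega$, then its unique best rank-1 approximation satisfies the strict inequality and equals $H_\infty$. Hence $H$ eventually satisfies the strict inequality, a contradiction.

If $w_\infty\in\Omega$, then our counterexamples eventually satisfy the strict inequality. So $H$ is a local minimizer on the manifold of all rank-1 matrices. The first and second order conditions pass to the limit. They say that $H_\infty$ is a term of a singular value decomposition of $w_\infty$ and belongs to the largest singular value. That term is not in $\mathcal C$, again a contradiction. ∎

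## 6. Diverging CP components for random loadings.

We now prove Theorem 2.1. We write w.h.p. for "with probability tending to one," and put

$$L=\log n,\quad M=L^{2K+4},\quad h_0=Ls,\quad\rho_0=M^2s,\quad\lambda_n=R^2s^d,\quad\lambda_+=\max(\lambda_n,1).$$

By (2.4),

$$M^4s\sqrt n\to0,\qquad R(M^4s)^d\to0 . \tag{6.1}$$

Changing the sign of $c_r$ and of column $r$ of $N$ transforms $X$ orthogonally. We may therefore treat the loadings as lines, and choose their signs as convenient.

**Step 1: moving close loadings apart.** Take a maximal $h_0$-separated set of lines, and consider its Voronoi cells. Each cell is geodesically convex and lies between the balls of radii $h_0/2$ and $h_0$ about its center. So its volume is of order $h_0^d$, and the fraction of it within distance $t$ of its boundary is $O(t/h_0)$.

Call an index *crowded* if the cell center of some other index is within $3h_0$ of its own. Let $\mathcal F$ be the information consisting of the cells of all indices and the loadings of those that are not crowded. Given $\mathcal F$, the crowded loadings are independent and uniform in their cells.

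If $r$ is not crowded, put $c_r'=c_r$. Treat the crowded indices in turn. For each, let $c'_r$ be a line closest to its cell center among those at distance at least $h_0$ from all lines $c'_k$ defined so far. If there is no such line, take the cell center. The $c_r'$ depend only on $\mathcal F$.

By Chernoff's bound, w.h.p. every ball of radius $t$ contains $O(Rt^d+L)$ loadings, for all $t$. A volume comparison then shows inductively that the required lines exist, and that $\delta(c_r,c_r')\lesssim Lh_0$. Hence the $c'_r$ are $h_0$-separated and satisfy the same counting bound. Writing $\delta'_{ij}=\delta(c_i',c_j')$ and summing over dyadic distances, we get

$$\sum_{j:\,\delta'_{ij}\ge t}(\delta_{ij}')^{-2}\lesssim L\,(t^{-2}+R)\qquad(h_0\le t\le\rho_0). \tag{6.2}$$

Let $X'$ be the array (2.1) with loadings $c'_r$ and the same noise. Choose signs with $\langle c_r,c_r'\rangle>0$, and let $D=X-X'$. The expected number of crowded indices is $O(\lambda_nL^d)$. So w.h.p. there are at most $\lambda_+L^K$ of them, and

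$$\|D\|^2\lesssim\lambda_+L^{K+4}s^2 . \tag{6.3}$$

Let $\mathcal P$ consist of the connected components of the graph that joins $i$ and $j$ when $\delta_{ij}'\le Ms$. By (G3), (6.1), and (6.2), the loadings $c'_r$ satisfy

$$\eta\lesssim L^{-1/2},\qquad s(\sqrt n+\gamma_{\mathcal P})\lesssim L^{1/2}/M .$$

Apply Proposition 4.2 to $X'$, conditionally on $\mathcal F$. We find that $\mathbb E\chi\varepsilon\lesssim L^{1/2}/M$, and that w.h.p. $X'$ is admissible with

$$\Phi=o(1),\qquad\varepsilon\le L/M,\qquad\max_r\|\hat c_r-c_r'\|=o(1),\qquad\max_{i,j}\|N_{ij}\|\lesssim L^{1/2}. \tag{6.4}$$

The third bound follows from (4.6). We work on this event.

**Step 2: moving them back.** Call a block $\alpha=\{i,j\}$, $i<j$, an *isolated pair* if $\delta'_{ik}\ge4\rho_0$ for all $k\notin\alpha$. We choose signs with $\langle c_i',c_j'\rangle>0$. In an isolated pair, either both indices are crowded or neither is. In the first case the construction moves them by $O(h_0)$, so that $h\lesssim h_0$. In the second case $h_0\lesssim h\lesssim Ms$. For isolated pairs we use Lemma 5.1 with $\rho=\rho_0$.

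Let $Y=Y'+\Delta$ be any point of $\overline{\mathcal S}_R$ nearest to $X$. By (3.4), $\|\Delta\|\le4\|D\|$. For each fixed $k$, (6.1) and (6.2) show that the sum of $\rho_0^2\Lambda_{kk}^{-2}$ over all isolated pairs is $O(L)$. Hence the sum of $\ell^2$ over these pairs is $O(L\|D\|^2)$. By (6.3), all but $O(\lambda_+L^{-K-1})$ of them satisfy

$$\ell\le L^{K+3}s . \tag{6.5}$$

Next we identify the off-diagonal entries of $W'$ for a crowded isolated pair. Consider

$$\psi=\hat c_i\wedge(W'_{ij}-X'_{ij})$$

as a function of $X'$ on $\{\Phi<1\}$. Apply (5.3) to a nearby admissible array and its best approximation, and let the perturbation tend to zero. Together with the last estimate in (5.1), this shows that the derivative of $\psi$ has norm $O(\varepsilon+h_0/\rho_0)$. Also $\|\psi\|\lesssim h_0+s\|N_{ij}\|$.

Reversing the signs of row $i$ and column $i$ changes $\psi$ into $-\psi$. Hence $\mathbb E\chi\psi=0$, conditionally on $\mathcal F$. The gradient of $\chi$ vanishes outside an event of probability $e^{-c_0L^2}$. So the Poincaré inequality gives

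$$\mathbb E\|\chi\psi\|^2\lesssim s^2L/M .$$

The same holds for the entry $(j,i)$. Therefore

$$\|(W'_{ij}-sN_{ij})^\perp\|+\|(W'_{ji}-sN_{ji})^\perp\|\le s/L, \tag{6.6}$$

except with probability $O(L^3/M)$. The expected number of exceptions is $O(\lambda_+L^{-K-1})$.

Call an isolated pair *regular* if it satisfies (6.5) and, when crowded, (6.6). Then w.h.p., uniformly in the choice of $Y$, all but $o(\lambda_+)$ isolated pairs are regular. If $\lambda<\infty$, all of them are.

**Step 3: the data of a regular pair.** All error terms in this step are uniform over regular pairs. By (5.3),

$$W^\perp=(W'+D_{\alpha\alpha})^\perp+o(s).$$

By (5.1) and (6.4), we have $G'=\operatorname{diag}(c'_i,c'_j)+O(L/M)$ and $G'^\perp=O(h)$. It follows that $\|c'_i-c\|\lesssim L/M$ and $G'^\parallel=I+O(L/M)$. Then (5.2) gives $\theta\lesssim L/M$.

Suppose that the pair is not crowded. Then $D_{\alpha\alpha}=0$, and $W^\perp=e_je_j^T\otimes\hat c_j^\perp+o(h)$, where $\|\hat c_j^\perp\|=h$. Thus $w/\|w\|$ is within $o(1)$ of a matrix $[x\ 0\ 0]$. By Lemma 5.2, $G$ has rank 2 and distinct eigenvalues.

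Suppose that the pair is crowded. Let $\operatorname{pr}$ be the projection on the orthogonal complement of $c_i'$. Since $\tau=o(1)$, we have

$$f(\hat c_j)-f(\hat c_i)=f(c_j')-f(c_i')+o(h_0).$$

Applying both sides to $c$ gives $\hat c_j^\perp=c_j'-c_i'+o(h_0)$. By (5.1), the vector

$$\beta_\alpha=\operatorname{pr}\big((W'_{ii}-W'_{jj})^\perp-(c_i'-c_j')\big)$$

is therefore $o(h_0)$. It depends only on $\mathcal F$ and $N$. On vectors of size $O(h_0)$, the two projections $\perp$ and $\operatorname{pr}$ differ by $O(h_0L/M)=o(s)$. Using (6.6), we conclude that $\|W^\perp\|\lesssim h_0$ and that, up to an isometry of $\mathbb R^d$, $w=s(w_\alpha+o(1))$, where

$$w_\alpha=\frac1{\sqrt2}\left[\frac{\operatorname{pr}(c_i-c_j)+\beta_\alpha}{s}\quad\ \operatorname{pr}(N_{ij}+N_{ji})\quad\ \operatorname{pr}(N_{ij}-N_{ji})\right]. \tag{6.7}$$

We use this definition for all crowded isolated pairs, regular or not. The bound $\beta_\alpha=o(h_0)$ holds for all of them.

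For $t>0$, let $\Omega_t$ be the set of $w$ such that $\|w\|\le t$, or $w/\|w\|$ is within distance $t$ of $\mathcal B$. Since $\theta L\to0$, Lemma 5.2 gives the following for fixed $t$ and large $n$:

$$\text{if $\alpha$ is crowded and regular and $w_\alpha\notin\Omega_t$, then}\quad\operatorname{rank}G=3\iff w_\alpha\in\Omega . \tag{6.8}$$

**Step 4: counting.** Let $m$ be the number of crowded isolated pairs with $w_\alpha\in\Omega$. Given $\mathcal F$ and $N$, the vectors $\operatorname{pr}(c_i-c_j)$ of these pairs are independent, with densities $O(h_0^{-d})$. At points of norm $o(h_0)$, the density equals

$$\frac{1\{i,j\text{ lie in the same cell}\}}{\operatorname{vol}(\text{cell of }i)}+o(h_0^{-d}).$$

By (2.3), (6.4), and $\beta_\alpha=o(h_0)$, only such points matter for the event $w_\alpha\in\Omega$. Let $g_{ij}$ and $g_{ij}'$ be the last two columns in (6.7). The conditional probability of this event is then

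$$\pi_\alpha=(\sqrt2s)^d\,V(g_{ij},g'_{ij})\left(\frac{1\{i,j\text{ lie in the same cell}\}}{\operatorname{vol}(\text{cell of }i)}+o(h_0^{-d})\right). \tag{6.9}$$

In particular, $\max_\alpha\pi_\alpha\lesssim L^{-d/2}$.

Sum the main term of (6.9) over all $i<j$. Given $\mathcal F$, the vectors $g_{ij},g_{ij}'$ are independent standard Gaussian vectors. Given the cell of $i$, the fraction in (6.9) has mean $2/\operatorname{area}(S^d)$. Hence the terms are uncorrelated. Their sum has mean $C_KR(R-1)s^d$ and variance $O(\lambda_nL^{-d})$.

A crowded pair that is not isolated has a third loading within distance $O(\rho_0)$. Such pairs contribute $O(\lambda_nR\rho_0^d)=o(\lambda_n)$ in expectation. The error terms in (6.9) contribute $o(1)$ times a sum with mean $O(\lambda_n)$. Thus w.h.p.

$$\sum_\alpha\pi_\alpha=C_K\lambda_n+o(\lambda_+). \tag{6.10}$$

**Case $\lambda<\infty$.** Conditionally, $m$ is a sum of independent indicators with uniformly small probabilities. By (6.10), it converges in distribution to a Poisson variable with mean $C_K\lambda$.

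The expected number of triples with $\delta_{ij}\lesssim Ms$ and $\delta_{ik}\lesssim\rho_0$ is $O(\lambda_nR(M^3s)^d)=o(1)$. So w.h.p. every block of $\mathcal P$ is a singleton or a regular isolated pair. By (6.3), Lemma 5.1 also applies to the singletons, with $\rho=Ms/2$.

For small $t$, the matrices in $\Omega_t$ satisfy $\|w_1\|\lesssim1+\|w_2\|+\|w_3\|$. This is because the unit matrices $[x\ 0\ 0]$ have positive distance from $\mathcal B$. Give the first column Lebesgue measure and the other two Gaussian measure. By dominated convergence, the measure of $\Omega_t$ tends to zero with $t$. By the density bound above, the expected number of pairs with $w_\alpha\in\Omega_t$ is at most $O(\lambda_+)$ times this measure. Let first $n\to\infty$ and then $t\to0$ in (6.8). We find that w.h.p. exactly $m$ pairs have $G$ of rank 3, while all other pairs have rank 2 and distinct eigenvalues.

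The open balls of radius $\rho/2$ used for different blocks are disjoint. By Lemma 5.1, the components of any CP sequence converging to $Y$ eventually split into groups, one for each block. The sum of each group converges to the corresponding array $UGV^T$. In particular, $Y$ is the sum of these arrays.

Single components converge. So do the components of a pair with distinct eigenvalues, by continuity of the eigenvectors. In a pair with $\operatorname{rank}G=3$, both components diverge, since a bounded subsequence would give $\operatorname{rank}G\le2$. This proves (ii). It also shows that $Y\in\mathcal S_R$ if and only if $m=0$, which proves (i).

**Case $\lambda=\infty$.** Choose a compact set $\Omega'\subset\Omega$ that has nonempty interior and is invariant under isometries of $\mathbb R^d$. It is disjoint from $\Omega_t$ for some $t>0$. Step 4 applies with $\Omega'$ in place of $\Omega$, and with another positive constant in place of $C_K$. By conditional independence, w.h.p. at least $c_0\lambda_n$ crowded isolated pairs have $w_\alpha\in\Omega'$.

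Only $o(\lambda_n)$ pairs are not regular. So, by (6.8), every nearest point $Y$ has a pair with $\operatorname{rank}G=3$. By the last assertion of Lemma 5.1, $Y\notin\mathcal S_R$. Hence w.h.p. $X$ has no best rank-$R$ approximation. ∎

## 7. Discussion.

For the model (2.1) with random loadings, we have found the noise level at which diverging CP components appear, together with their limiting number and form at that level. The results concern the optimization problem itself, so they apply to every CP algorithm that approaches the infimum.

At the threshold, the eigenvalue collision described by Stegeman [14] is the only cause of divergence, also for three and four slices. Each diverging pair converges to a $2\times2\times2$ block with a Jordan structure. A given pair diverges with probability of order $s^{K-1}$, and there are of order $R^2$ pairs. For $p=q=R=n$, the product is $n^{(5-K)/2}\sigma^{K-1}$, which explains the role of five slices. Most of the work lies in showing that the remaining components, and the much larger total noise, do not alter this count.

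Orthonormality and equal weights are used in an essential way. They provide the sign symmetry and the exchange argument in Proposition 4.2. We have not proved the results for oblique components or unequal weights, although Lemma 3.1 needs neither assumption. Nonexistence is proved only in the range (2.4), and we do not treat constant $\sigma$ for random loadings with $K\le5$. For $K=5$ and $p=q=R$, the count above suggests that the probability of existence then has a limit strictly between 0 and 1 when $\sigma$ is small. This remains open.
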